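# Finite State Stochastic Games Without a Capture Condition: Existence Theorems and a Computational Procedure

Claude

*Autonomous unpublished manuscript*

## Abstract

A pursuer and an evader control a finite state Markov process and accumulate costs of either sign until capture, which need never occur. The control sets are compact, the data are continuous, and every one-step game has a value. Strategies may use the whole past of a finite-valued public signal. Expected partial sums of the cost are averaged over late, long intervals, and each player takes the limit that is least favourable to him.

If each player can bound his loss, then the lower and upper values both solve the dynamic programming equation, and each player can secure his value, within $\epsilon$, by a stationary strategy. If, in addition, the expected partial sums converge whenever they are bounded, then the two values agree, and a damped value iteration converges to them from every initial vector. Without either condition, stationary $\epsilon$-saddle points of finite cost exist for all $\epsilon>0$ if and only if the game has a finite value.

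## I. Introduction

Existence theorems for undiscounted games of pursuit usually assume something that forces good play to end in capture, or else restrict the signs of the costs. This paper removes such assumptions from the existence theorem of Kushner and Chamberlain [1, Theorem 1].

Let $X_0,X_1,\ldots$ take values in $\{0,1,\ldots,N\}$. The capture state $0$ is absorbing and free of cost. In state $i\ne0$ the pursuer chooses $\alpha\in U_i$, the evader simultaneously chooses $\beta\in V_i$, and the pursuer pays $k_i(\alpha,\beta)$. A signal $s$ is then drawn from a finite set with probability $q_{is}(\alpha,\beta)$ and shown to both players. It determines the next state $j(s)$, so the transition probabilities are $p_{ij}=\sum_{s:j(s)=j}q_{is}$.

A *strategy*, $\sigma$ for the pursuer or $\tau$ for the evader, gives the control as a function of the initial state and the past signals.† *Stationary* strategies are vectors $u\in\prod U_i$ and $v\in\prod V_i$. Write $P(u,v)$ for their $N\times N$ transition matrix and $K(u,v)$ for their cost vector. Two conditions of [1] are assumed throughout, under their original labels.

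**(A-3)** For every $x\in\mathbb R^N$, component by component,
$$\inf_u\sup_v[P(u,v)x+K(u,v)]=\sup_v\inf_u[P(u,v)x+K(u,v)]\equiv Tx .$$

**(A-4)** The $U_i$ and $V_i$ are nonempty compact metric spaces, and the $k_i$ and $q_{is}$ are continuous.

The dynamic programming equation is
$$x=Tx. \tag{1}$$

Let $S_n$ be the cost of the first $n$ steps. For the initial state $i$, put
$$W_i^{\sigma,\tau}(n,M)=\frac1M\sum_{m=n}^{n+M-1}E_i^{\sigma,\tau}S_m .$$
Let $J_i^-(\sigma,\tau)$ and $J_i^+(\sigma,\tau)$ be its lower and upper limits as $n$ and $M$ both tend to infinity. If $ES_n$ has a limit, finite or not, both equal that limit. The averaging, as in Lorentz's almost convergence [2], also gives periodic chains a cost. The lower and upper values are
$$C_i^-=\sup_\tau\inf_\sigma J_i^-(\sigma,\tau)\ \le\ C_i^+=\inf_\sigma\sup_\tau J_i^+(\sigma,\tau).$$
The game *has a value* if $C^-=C^+$.

Once capture is no longer assured, several things are in doubt. Do $C^-$ and $C^+$ still solve (1)? Does memory help either player? What can keep the two values apart? If (1) has many solutions, can a recursion find the right one? Two conditions enter the answers.

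**(B-1)** $C_i^->-\infty$ and $C_i^+<\infty$ for all $i$.

**(B-2)** $J_i^-(\sigma,\tau)=J_i^+(\sigma,\tau)$ whenever the sequence $E_i^{\sigma,\tau}S_n$ is bounded.

The first is necessary for a finite value, and it turns out to be equivalent to the solvability of (1). Under (B-1) alone, Theorem 1 shows that both values solve (1), that stationary strategies secure them within $\epsilon$, and that any gap between them appears as an oscillation of the expected cost under a single pair of strategies.

The second condition holds whenever the expected total cost is defined for every pair. It excludes such an oscillation, and so yields a value and stationary $\epsilon$-saddle points. Corollary 1 gives a necessary and sufficient condition for these saddle points, and Theorem 2 computes the value.

In [1] it is assumed either that (A-1) $P^N(u,v)$ is a contraction uniformly in $u,v$, or that (A-2) $k\ge\delta>0$ and $P^N(\tilde u,v)$ is a contraction uniformly in $v$ for some $\tilde u$. Each implies (B-1) and (B-2). Patek and Bertsekas [3], and more generally Yu [4], allow signed costs, but require every nonterminating stationary pair to have an infinite cost at some state. Everett's recursive games [5], [6] and games with nonnegative costs [7] allow endless play at finite cost, but only for special forms of $k$.

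For finite action sets and signed costs, Thuijsman and Vrieze [8] use Cesàro means of the partial sums. They give a condition for a value in history-dependent strategies, and they characterize exactly optimal stationary strategies by functional equations. Theorem 1 needs no termination or sign condition, permits compact control sets, and produces stationary strategies.

The closest results on memory concern average payoffs. Flesch, Thuijsman and Vrieze [9], [10] showed that stationary strategies do as well, within $\epsilon$, as non-improving strategies or strategies that use finitely many mixed actions. Ziliotto [11] showed by an example that the uniform value need not survive nonmonotone weighting of the stages. Neyman [12] showed that, in the Big Match, the first player's guarantee against all translation invariant means falls to zero, which is his stationary guarantee. Theorem 1 establishes this reduction to the stationary guarantee for all games considered here that satisfy (B-1).

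The safe vectors used below adapt Everett's inequalities, and their lattice property follows the pattern of [1]. The new part of the argument is in steps 2°–8° of the proof of Theorem 1. Exact saddle points, uniqueness in (1), and convergence of undamped iteration to the value can all fail under (B-1) and (B-2). Corollary 2 recovers them in the case treated in [1].

---
† The signal may be just the next state. For games with finite action sets, take the controls to be mixed actions and let the signal also report the actions drawn. Then (A-3) and (A-4) hold, and the strategies are all the usual behaviour strategies.

## II. Discrete Markov Games

Lemma 1 describes vectors that a stationary strategy can guarantee. The main work in Theorem 1 is to show that no strategy guarantees more than their supremum. The corollaries and the computational procedure follow, and three examples mark the limits of the results.

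Vectors have the maximum norm and the componentwise order, and $e=(1,\ldots,1)$. Every vector is given the component $0$ at state $0$. The map $T$ is monotone and $T(x+ce)\le Tx+ce$ for $c\ge0$, so $T$ is nonexpansive. Define
$$r_i^x(\alpha,\beta)=k_i(\alpha,\beta)+\sum_jp_{ij}(\alpha,\beta)x_j-x_i,\qquad r_0^x=0 .$$
For any pair of strategies, with controls $\alpha_t,\beta_t$ at time $t$,
$$E_i[S_m+x(X_m)]=x_i+\sum_{t<m}E_i\,r^x_{X_t}(\alpha_t,\beta_t). \tag{2}$$

A *null class* of $(u,v)$ is a recurrent class in $\{1,\ldots,N\}$ whose stationary distribution $\mu$ satisfies $\mu\cdot K(u,v)=0$.

For a stationary pair, $ES_n=\sum_{t<n}P^tK$ is a linear function of $n$ plus an asymptotically periodic sequence. Hence $J^-=J^+$, and this vector is denoted by $C^{u,v}$. If it is finite, then $C^{u,v}=PC^{u,v}+K$. On a null class it is finite and $\mu\cdot C^{u,v}=0$, since $\mu\cdot\sum_{t<n}P^tK=0$.

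Call $x\in\mathbb R^N$ *safe* (for the evader, with $v$) if

* $r_i^x(\alpha,v_i)\ge0$ for all $i$ and $\alpha$, and
* $\mu\cdot x\le0$ for every $u$ and every null class of $(u,v)$.

Under the first requirement, a recurrent class of $(u,v)$ is null exactly when $r_i^x(u_i,v_i)=0$ at all its states. Safety for the pursuer is defined by exchanging the players and reversing both inequalities. Replacing $k$ by $-k$ turns each statement about one player into its dual for the other.

**Lemma 1.** *Assume (A-3) and (A-4).*

*A. Let $x$ be safe with $v$, and let $\epsilon>0$. There is an $M_0$ such that $W_i^{\sigma,v}(n,M)\ge x_i-\epsilon$ for all $i$, $\sigma$, $n\ge0$ and $M\ge M_0$.*

*B. If $x\le Tx$, then $x-\|x\|e$ is safe. If $x$ and $y$ are safe, so are $\max(x,y)$ and $(x+Tx)/2$.*

*C. If the set of safe vectors is nonempty and bounded above, its supremum $L$ is the limit of a nondecreasing sequence of safe vectors, and $TL=L$.*

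**Proof.** Suppose that (A) fails along a sequence of choices of $i,\sigma,n,M$ with $M\to\infty$. Let $\rho_t=E\,r^x_{X_t}(\alpha_t,\beta_t)$, which lies in a fixed interval $[0,R]$. By (2),
$$\frac1M\sum_{t=n}^{n+M-1}Ex(X_t)>\epsilon,\qquad \frac1M\sum_{t=n}^{n+M-1}(n+M-1-t)\rho_t\le\|x\| .$$
Separating the terms with $n+M-1-t<\sqrt M$ shows that the mean of $\rho_t$ over the interval is at most $(\|x\|+2R)/\sqrt M$.

Average the laws of $(X_t,\alpha_t)$, restricted to $X_t\neq0$, over the interval. Let $\omega$ be a weak limit point of these measures and $\mu$ its state marginal. Then $\mu\cdot x\ge\epsilon$, the measure $\omega$ is carried by the compact set $\{(l,\alpha):r_l^x(\alpha,v_l)=0\}$, and
$$\mu_j=\int p_{lj}(\alpha,v_l)\,d\omega(l,\alpha),\qquad j=1,\ldots,N, \tag{3}$$
because before the limit the two sides differ by at most $1/M$. By Carathéodory's theorem, applied at each state, $\omega$ may be replaced by a finitely supported measure with these same properties.

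Now use the standard decomposition of state-action frequencies. Choose one atom $(j,u_j)$ at each state with $\mu_j>0$. By (3), no atom leads to a state with $\mu_j=0$. Summing (3) shows that none leads to capture. The support of $\mu$ therefore contains a recurrent class of $(u,v)$. This class is null, so its stationary distribution $\nu$ has $\nu\cdot x\le0$. Subtract from $\omega$ the largest possible multiple of the measure with masses $\nu_j$ at $(j,u_j)$. This preserves (3) and removes an atom. Induction gives $\mu\cdot x\le0$, a contradiction.

For the first claim of (B), let $v$ attain the sup inf in $Tx$. Subtracting $\|x\|e$ preserves $r^x\ge0$ and makes the vector nonpositive.

For $z=\max(x,y)$, use the control belonging to $x$ where $x_i\ge y_i$, and the one belonging to $y$ elsewhere. Then $r^z\ge0$. If $x_i\ge y_i$ and $r_i^z=0$, every possible successor $j$ has $z_j=x_j$. Thus a null class lies entirely in $\{x\ge y\}$ or entirely in $\{x<y\}$, and in either case $\mu\cdot z\le0$.

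For $z=(x+Tx)/2\ge x$, keep the control belonging to $x$ where $(Tx)_i=x_i$. Elsewhere use a control attaining the sup inf in $(Tx)_i$. Then $r_i^z\ge0$, strictly at states of the second kind. A null class contains only states of the first kind, where neither the vector nor the control has changed. This proves (B).

Closure under maxima gives the sequence in (C). Each of its members satisfies $x\le Tx$ and $(x+Tx)/2\le L$. Passing to the limit gives $TL=L$. Q.E.D.

**Theorem 1.** *Assume (A-3), (A-4) and (B-1).*

*A. Both $C^-$ and $C^+$ solve (1). For each $\epsilon>0$ there are stationary strategies $u(\epsilon),v(\epsilon)$ and an integer $M(\epsilon)$ such that*
$$W_i^{\sigma,v(\epsilon)}(n,M)\ge C_i^--\epsilon,\qquad W_i^{u(\epsilon),\tau}(n,M)\le C_i^++\epsilon \tag{4}$$
*for all $i,\sigma,\tau$, all $n\ge0$ and all $M\ge M(\epsilon)$.*

*B. For each $i$ and $\epsilon>0$ there is a pair $(\sigma,\tau)$ for which $E_i^{\sigma,\tau}S_n$ is bounded and*
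$$J_i^-(\sigma,\tau)\le C_i^-+\epsilon,\qquad J_i^+(\sigma,\tau)\ge C_i^+-\epsilon .$$

*C. If (B-2) also holds, then $C^-=C^+$, so that $u(\epsilon)$ and $v(\epsilon)$ are $\epsilon$-optimal. If every bounded sequence $E_i^{\sigma,\tau}S_n$ converges in the ordinary sense, then $W$ may be replaced in (4) by $\lim_nES_n$.*

**Proof.** 1°. First, $C^+\le TC^+$. Indeed, let the pursuer begin with a control attaining the inf sup in $(TC^+)_i$. From the new state $j$, let him use a strategy that holds $J_j^+$ below $C_j^++\epsilon$. Conditioning on the first signal, and using subadditivity of the upper limit, gives $J_i^+\le(TC^+)_i+\epsilon$ against every $\tau$.

By Lemma 1(B), safe vectors exist. By Lemma 1(A), they are bounded above by $C^-$. Their supremum therefore satisfies
$$L=TL,\qquad L\le C^- .$$
Fix $\bar u$ with $r_i^L(\bar u_i,\beta)\le0$ for all $i,\beta$. Steps 2°–7° show that $C^-\le L$.

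2°. Let $\Omega$ be the disjoint union, over $i\ne0$, of the sets of evader strategies starting at $i$. Each set is a countable product of the $V_j$, so $\Omega$ is compact and metrizable. For $\tau\in\Omega$, let $i(\tau)$ be its initial state, $\beta(\tau)$ its first control, and $\tau^s$ its continuation after the signal $s$.

Fix $M\ge1$ and $0<\theta<1$, and define
$$Y_n=\frac\theta M\sum_{m=n}^{n+M-1}S_m+(1-\theta)\,[S_{n+M}+L(X_{n+M})],$$
$$g_n(\tau)=\min_\sigma E^{\sigma,\tau}Y_n-L_{i(\tau)},\qquad G(\tau)=\limsup_{H\to\infty}\frac1H\sum_{n<H}g_n(\tau).$$
The first term of $Y_n$ measures the cost on one interval. The second charges the pursuer for any damage he does to his later position.

The expectation of $Y_n$ is a continuous function of finitely many coordinates of $(\sigma,\tau)$. Hence the minimum is attained and $g_n$ is continuous. Taking $\sigma=\bar u$ in (2) gives $g_n\le\|L\|$.

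With $i=i(\tau)$ and $\beta=\beta(\tau)$, conditioning on the first step gives, for every $\alpha$,
$$g_{n+1}(\tau)\le r_i^L(\alpha,\beta)+\sum_sq_{is}(\alpha,\beta)\,g_n(\tau^s), \tag{5}$$
and therefore
$$G(\tau)\le r_i^L(\alpha,\beta)+\sum_sq_{is}(\alpha,\beta)\,G(\tau^s). \tag{6}$$
Here $g_n(\tau^s)=G(\tau^s)=0$ if $j(s)=0$, and terms with $q_{is}=0$ are omitted. The central assertion is
$$G(\tau)\le0\quad\text{for all }\tau\in\Omega. \tag{7}$$
In 3°–5°, suppose instead that $d=\sup_\Omega G>0$.

3°. Although $G$ need not be semicontinuous, its supremum is attained. Define a substochastic kernel on $\Omega$ by
$$\Pi\phi(\tau)=\sum_{s:\,j(s)\ne0}q_{is}(\bar u_i,\beta(\tau))\,\phi(\tau^s),\qquad i=i(\tau).$$
By (5), $g_{t+n}\le\Pi^tg_n$. Choose $\tau_l$ and $H_l\ge l$ with $H_l^{-1}\sum_{t<H_l}g_t(\tau_l)>d-1/l$. Define measures of mass at most one by
$$\int\phi\,d\omega_l=\frac1{H_l}\sum_{t<H_l}\Pi^t\phi(\tau_l).$$
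For fixed $n<H_l$,
$$\int g_n\,d\omega_l\ \ge\ \frac1{H_l}\Big[\sum_{t=n}^{H_l-1}g_t(\tau_l)-n\|g_n\|\Big]\ \ge\ d-\frac1l-\frac{n(\|L\|+\|g_n\|)}{H_l}.$$
A weak limit point $\omega$ thus satisfies $\int g_n\,d\omega\ge d$ for every $n$. The $g_n$ have a common upper bound, so Fatou's lemma gives $\int G\,d\omega\ge d$. Since $G\le d$, $d>0$ and $\omega(\Omega)\le1$, the set $\Omega_0=\{G=d\}$ is nonempty.

4°. Let $A=\{i(\tau):\tau\in\Omega_0\}$. For each $i\in A$, choose $\tau(i)\in\Omega_0$ starting at $i$, and a positive integer $H(i)$ with
$$\frac1{H(i)}\sum_{n<H(i)}g_n(\tau(i))\ge\frac{3d}4,\qquad \frac{2M\|L\|}{H(i)}\le\frac d4. \tag{8}$$
Let $\Omega_1$ consist of those members of $\Omega_0$ that are continuations of some $\tau(i)$ after at most $H(i)+M$ signals, including the $\tau(i)$ themselves. This set is finite.

Call $s$ *bad* for $\tau$ if $j(s)=0$ or $\tau^s\notin\Omega_0$. Choose $0<\eta\le d/2$ such that $\eta<d-G(\tau^s)$ whenever $\tau\in\Omega_1$ and $s$ is bad for $\tau$. Put $w=L+\eta1_A$.

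Let $\tau\in\Omega_1$, $i=i(\tau)$ and $\beta=\beta(\tau)$. For any $\alpha$, let $b$ be the probability of a bad signal. By (6), $r_i^L(\alpha,\beta)\ge\eta b$, strictly if $b>0$. Also $1-\sum_{j\in A}p_{ij}\le b$. Hence
$$r_i^w(\alpha,\beta)=r_i^L(\alpha,\beta)-\eta\Big(1-\sum_{j\in A}p_{ij}(\alpha,\beta)\Big)\ge0. \tag{9}$$
If equality holds, then $b=0$, the next state is surely in $A$, and $r_i^L(\alpha,\beta)=0$.

For $i\in A$, let $B_i=\{\beta(\tau):\tau\in\Omega_1,\ i(\tau)=i\}$. For $\beta\in B_i$, let $Z_i(\beta)=\{\alpha:r_i^w(\alpha,\beta)=0\}$. This compact set contains $\bar u_i$, because $r_i^w\le r_i^L$. Define a monotone map on $\mathbb R^A$ by
$$(Q\psi)_i=w_i+\min_{\beta\in B_i}\ \max_{\alpha\in Z_i(\beta)}\ \sum_{j\in A}p_{ij}(\alpha,\beta)\psi_j .$$
We claim that
$$(Q^{H(i)}0)_i\le0,\qquad i\in A. \tag{10}$$

Write $H=H(i)$ and let the evader use $\tau(i)$. At each time $t<H+M$, let the pursuer use a control in $Z_{X_t}(\beta_t)$. For $t<H$, let it maximize the expected value of $Q^{H-t-1}0$ at the next state. This is a strategy, since $\beta_t$ is determined by the past signals. It is well defined, since the equality case of (9) keeps the evader's continuation in $\Omega_1$ with probability one. Backward induction gives
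$$(Q^H0)_i\le\sum_{t<H}Ew(X_t). \tag{11}$$

Along this play $r^L=0$, so $ES_m=L_i-EL(X_m)$ for $m\le H+M$. Consequently
$$g_n(\tau(i))\le-\frac\theta M\sum_{m=n}^{n+M-1}EL(X_m),\qquad n<H .$$
Average over $n<H$. Shifting a sum of $H$ consecutive terms $EL(X_m)$ by fewer than $M$ places changes it by at most $2M\|L\|$. Thus (8) gives
$$\frac1H\sum_{t<H}EL(X_t)\le-\frac d{2\theta}\le-\eta .$$
Together with (11), this proves (10).

5°. We now construct a safe vector that exceeds $L$ on $A$. Let $H^*=\max_iH(i)$ and $\psi=\min_{0\le t<H^*}Q^t0$. By monotonicity and (10),
$$Q\psi\le\min_{1\le t\le H^*}Q^t0\le\psi. \tag{12}$$
For $i\in A$, let $v_i'\in B_i$ attain the minimum in $(Q\psi)_i$.

Choose $0<\gamma<\eta$ and a vector $x\ge L-\gamma e$ that is safe with some $v$. Put $v_i'=v_i$ off $A$, and let $x'=\max(x,w-\gamma e)$. Then $x'=w-\gamma e$ on $A$ and $x'=x$ off $A$. For all $\alpha$,
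$$r_i^{x'}(\alpha,v_i')\ge r_i^w(\alpha,v_i')\ge0\quad(i\in A),\qquad r_i^{x'}(\alpha,v_i')\ge r_i^x(\alpha,v_i)\ge0\quad(i\notin A).$$

Consider a null class of $(u,v')$, with stationary distribution $\mu$. If it misses $A$, it is a null class of $(u,v)$, and $\mu\cdot x'=\mu\cdot x\le0$.

If it contains $i\in A$, then $u_i\in Z_i(v_i')$, so all successors of $i$ lie in $A$. The whole class therefore lies in $A$. By (12), $w+P(u,v')\psi\le\psi$ on the class, which gives $\mu\cdot x'\le\mu\cdot w\le0$.

Thus $x'$ is safe, although $x_i'=L_i+\eta-\gamma>L_i$ on $A$. This contradiction proves (7), for every $M$ and $\theta$.

6°. Fix $\tau$ and the initial state, and suppose that $\sigma$ has been defined before time $t$. Write $\lambda_m=E[S_m+L(X_m)]$. For any $M\ge1$ and $\delta>0$, the pursuer can continue so that one of the following occurs:

(a) $\lambda_m\to-\infty$ along a subsequence;

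(b) for some $n\ge t+M$, with $\sigma$ now defined before time $n+M$,
$$W(n,M)\le\lambda_t+\delta,\qquad \lambda_{n+M}\le\lambda_t+\delta .$$

To prove this, let $c=M\max|k|+\|L\|$, so that $|W(n,M)-\lambda_{n+M}|\le c$ always. Choose $\theta\in(0,1)$ with $\theta c\le\delta/2$.

There are finitely many signal histories $h$ of length $t$ without capture. Let $\pi_h$ be their probabilities and $\tau^h$ the corresponding continuations. By (7), the Cesàro means of the sequence $\sum_h\pi_hg_m(\tau^h)$ have upper limit at most zero. Hence $\sum_h\pi_hg_m(\tau^h)\le\theta\delta/2$ for some $m\ge M$.

After each $h$, let the pursuer use a minimizer for $g_m(\tau^h)$. With $n=t+m$, this gives
$$\theta W(n,M)+(1-\theta)\lambda_{n+M}\le\lambda_t+\theta\delta/2. \tag{13}$$
It follows that $\lambda_{n+M}\le\lambda_t+\theta\delta/2+\theta c\le\lambda_t+\delta$. If also $W(n,M)\le\lambda_t+\delta$, then (b) holds. Otherwise (13) gives $\lambda_{n+M}<\lambda_t-\theta\delta/2$, and we repeat the construction from time $n+M$ with the same $M,\delta,\theta$. If the repetition stops, (b) holds. If it never stops, (a) holds.

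7°. Given $i$, $\tau$ and $\epsilon$, apply 6° in successive stages $l=1,2,\ldots$, with $M=l$ and $\delta=\epsilon2^{-l}$, starting from $\lambda_0=L_i$.

If (a) ever occurs, then $\liminf_nW(n,M)=-\infty$ for every $M$, because $k$ is bounded. In that case $J_i^-=-\infty$. Otherwise there are $n_l\ge l$ with $W(n_l,l)\le L_i+\epsilon$ for all $l$. In both cases $J_i^-(\sigma,\tau)\le L_i+\epsilon$.

Therefore $C^-=L$. Lemma 1(A), applied to a safe vector within $\epsilon/2$ of $L$, gives the first inequality of (4). The dual argument gives the statements about $C^+$. This proves (A).

8°. Fix $\bar v$ with $r_j^{C^+}(\alpha,\bar v_j)\ge0$ for all $j,\alpha$, and put $\lambda_m^\pm=E_i[S_m+C^\pm(X_m)]$. By (2), $\lambda^+$ does not decrease while $\bar v$ is used, and $\lambda^-$ does not increase while $\bar u$ is used. Also $|\lambda_m^+-\lambda_m^-|\le\|C^+-C^-\|$.

Construct both strategies in stages, with $M=l$ and $\delta=\epsilon2^{-l}$ in stage $l$. In an odd stage, the evader uses $\bar v$. The pursuer applies 6° to the evader strategy that agrees with the earlier stages and uses $\bar v$ from then on. Case (a) is impossible because $\lambda^+$ does not decrease, so the stage ends as in (b). In an even stage, the pursuer uses $\bar u$ and the evader applies the dual of 6°.

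At the end of every stage, $\lambda^-\le C_i^-+\epsilon$ and $\lambda^+\ge C_i^+-\epsilon$. Thus $ES_m$ is bounded at those times. It is also bounded between them, since one of $\lambda^\pm$ is monotone in each stage.

Each odd stage $l$ contains an interval with $n\ge l$ and $W(n,l)\le C_i^-+\epsilon$. Each even stage contains one with $n\ge l$ and $W(n,l)\ge C_i^+-\epsilon$. This proves (B).

9°. Under (B-2), part (B) gives $C_i^+-\epsilon\le C_i^-+\epsilon$ for every $\epsilon$. Hence $C^-=C^+$.

Finally, if $x$ is the safe vector belonging to $v(\epsilon)$, then $E[S_n+x(X_n)]$ is nondecreasing whenever $v(\epsilon)$ is used. So $ES_n$ either is bounded or tends to $+\infty$. Under the last hypothesis of (C), its limit therefore exists and equals that of $W$. The same argument applies to $u(\epsilon)$. Q.E.D.

Thus (B-1) implies that (1) has a solution. Conversely, if $h=Th$, then by (2) the controls attaining the inf sup and sup inf in $Th$ bound each player's loss by $2\|h\|$. Hence the two conditions are equivalent.

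The next result concerns saddle points in the sense of [1], where only stationary strategies are compared.

**Corollary 1.** *Assume only (A-3) and (A-4). The game has a finite value if and only if, for every $\epsilon>0$, there is a stationary pair $(u,v)$ with $C^{u,v}$ finite and*
$$C^{u,v'}-\epsilon e\le C^{u,v}\le C^{u',v}+\epsilon e\quad\text{for all stationary }u',v'. \tag{14}$$
*In that case the value is the only vector that is a limit both of vectors safe for the evader and of vectors safe for the pursuer.*

**Proof.** If the game has a finite value, then (B-1) holds, and $u(\epsilon/2),v(\epsilon/2)$ satisfy (14). The last assertion follows from Lemma 1(C), the equality $C^-=L$, and their duals.

Conversely, assume (14) and put $z=C^{u,v}$. Consider the auxiliary game in which the evader has only the controls $v_i$. There $z$ is safe for the pursuer, with $u$. Any vector safe for him with some $u'$ is at least $C^{u',v}\ge z-\epsilon e$. By the dual of Lemma 1(C), the infimum $x$ of these vectors satisfies
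$$x=\min_{u'}[P(u',v)x+K(u',v)],\qquad z-\epsilon e\le x\le z .$$
For a null class of $(u',v)$, (14) gives $\mu\cdot(x-\epsilon e)\le\mu\cdot C^{u',v}=0$. Hence $x-\epsilon e$ is safe for the evader, with $v$, in the original game. It follows that $C^-\ge z-2\epsilon e$. Dually, $C^+\le z+2\epsilon e$. Let $\epsilon\to0$. Q.E.D.

The following known statement shows how Theorem 1 of [1] fits into these results.

**Corollary 2.** *Assume (A-3), (A-4) and (B-1), and suppose that no stationary pair has a null class. Then (1) has exactly one solution $C$, the controls attaining the inf sup and sup inf in $TC$ form a saddle point, and $T^nx\to C$ for every $x$. Under (A-3) and (A-4), each of (A-1) and (A-2) implies (B-1), (B-2) and the absence of null classes.*

**Proof.** Any solution $h$ is safe for both players, with the controls attaining the inf sup and sup inf in $Th$. Lemma 1(A) gives $C^+\le h\le C^-$ and the saddle point property.

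For $c\ge0$, the sequences $T^n(C+ce)$ and $T^n(C-ce)$ are monotone and bounded. Their limits solve (1), and so equal $C$. For large $c$ they enclose $T^nx$.

Under (A-1) there is no recurrent class in $\{1,\ldots,N\}$. Under (A-2) every such class has mean cost at least $\delta$.

Under (A-2), moreover, each nonempty $D\subset\{1,\ldots,N\}$ contains a state $i$ with $\max_\beta\sum_{j\in D}p_{ij}(\tilde u_i,\beta)<1$, since otherwise some $v$ would make $D$ closed. Removing such states one at a time shows that, under $\tilde u$, the probability of capture within $N$ steps has a positive lower bound, whatever the evader does. Thus $C^+<\infty$. Since $S_n$ is nonnegative and nondecreasing, (B-1) and (B-2) follow. Under (A-1), the same argument bounds $E\sum|k|$ uniformly over all pairs. Q.E.D.

Theorem 1 also applies to average payoffs. Suppose that capture is impossible, let $f$ be a payoff depending on the state, and set $k_i=\sum_jp_{ij}f_j-f_i$. Then $E_iS_n=E_if(X_n)-f_i$, and $-f$ solves (1). So, under (A-3) and (A-4) alone, whatever a player can guarantee for the expected mean of $f$ over all late, long intervals, he can guarantee within $\epsilon$ by a stationary strategy.

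The recursion in the next theorem is Halpern's iteration [13]. The theorem identifies its limit, even when (1) has many solutions. It gives neither a rate of convergence nor the strategies $u(\epsilon),v(\epsilon)$.

**Theorem 2.** *Assume (A-3), (A-4) and (B-1). For any $C^0\in\mathbb R^N$, define*
$$C^n=\frac n{n+1}\,\inf_u\sup_v\,[P(u,v)C^{n-1}+K(u,v)],\qquad n\ge1 .$$
*Then $C^-\le\liminf C^n\le\limsup C^n\le C^+$. In particular, $C^n$ converges to the value whenever the game has one, as it does under (B-2).*

**Proof.** Since $T$ is nonexpansive, replacing $C^0$ by $0$ changes $C^n$ by at most $\|C^0\|/(n+1)$. So take $C^0=0$. With $v=v(\epsilon)$, define
$$y^0=0,\qquad y^n=\min_u[nK(u,v)+P(u,v)y^{n-1}].$$
Induction gives $(n+1)C^n\ge y^n$. Finite horizon dynamic programming gives
$$y_i^n=\min_\sigma E_i^{\sigma,v}\sum_{t<n}(n-t)\,k_{X_t}(\alpha_t,\beta_t)=(n+1)\min_\sigma W_i^{\sigma,v}(0,n+1).$$
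By (4), $C^n\ge C^--\epsilon e$ once $n+1\ge M(\epsilon)$. The upper bound is dual. Q.E.D.

In the examples, the signal is the next state, and any probability not listed is that of staying in place.

**Example 1.** *Condition (B-1) cannot be omitted.* State 2 is absorbing, with cost 1 per step. In state 1, let $\alpha,\beta\in[0,1]$ and
$$p_{12}=\alpha\beta,\qquad p_{10}=\alpha+\beta-2\alpha\beta,\qquad k_1=-p_{10}.$$
The data are affine in each control, so (A-3) holds. The negative costs have expected sum at least $-1$, so $\lim ES_n$ always exists.

Start at state 1. The control $\alpha=0$ holds the cost to at most $0$. The strategy $\beta_n=\epsilon2^{-n-1}$ secures $-\epsilon$, since any use of $\alpha>0$ then costs $+\infty$. Thus $C_1^-=C_1^+=0$. But every stationary evader can be held to $-1$: use $\alpha=0$ if $\beta>0$, and $\alpha=1$ if $\beta=0$.

**Example 2.** *It is not enough to assume (B-2) for stationary pairs.* This game uses a trade-off between speed and risk of the kind in [14]. Let $\alpha,\beta\in[0,\frac12]$ and
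$$p_{12}=\alpha,\quad p_{10}=\alpha^2,\quad k_1=-\alpha;\qquad p_{21}=\beta,\quad p_{20}=\beta^3,\quad k_2=\beta .$$
Only one player moves at each state, so (A-3) holds. From state 1,
$$ES_n=-\Pr(X_n=2)-\Pr(\text{capture from state 2 by time }n).$$
Similarly $0\le ES_n\le1$ from state 2, so (B-1) holds. Every stationary pair has $E\sum|k|<\infty$.

The stationary cost at state 1 is $0$ if $\alpha=0$, and $-1/(1+\alpha)$ if $\alpha>0=\beta$. Otherwise it is $-b/(\alpha+b)$, where $b=\beta^2/(1+\beta^2)$. Theorem 1(A) therefore gives $C_1^-=-1$ and $C_1^+=0$.

*The same game shows that Theorem 1(A) fails if the signals may reveal the controls themselves.* Let the evader see $\alpha$. Throughout each visit to state 2, let him use $\beta=\epsilon\sqrt\alpha$, where $0<\epsilon\le\frac12$ and $\alpha$ is the control under which the visit began.

Put $a_t=\alpha_t1_{\{X_t=1\}}$. Then $\sum Ea_t^2\le1$, since this sum is the probability of capture from state 1. Capture from state 2 has probability at most $\epsilon^2\sum Ea_t^2\le\epsilon^2$. Also,
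$$\Pr(X_n=2)\le\sum_{m<n}E\big[a_{n-1-m}\exp(-\epsilon m\sqrt{a_{n-1-m}})\big].$$
For fixed $m$ the term tends to zero, and for $m\ge1$ it is at most $2/(\epsilon m)^2$. So the sum tends to zero. This evader secures $\liminf ES_n\ge-\epsilon^2$, while no stationary evader secures more than $-1$.

**Example 3.** *The further conclusions of Corollary 2 can fail under (B-1) and (B-2).* In Example 2, restrict the evader to $\beta=0$. Then $k\le0$, and the value at state 1 is $-1$, but no pursuer strategy attains it.

Next, let the pursuer at state 1 either wait at no cost or move to state 2 at cost $-1$. Let state 2 lead to capture at cost 1. Every sequence $ES_n$ converges, and the value is $(0,1)$. Yet every $(c,1)$ with $c\le0$ solves (1), and $T^n0=(-1,1)$ for all $n\ge1$. The factor $n/(n+1)$ in Theorem 2 therefore cannot be dropped.
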